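# A probability bound beyond 1/8 for the Approximate S-Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $B$ be a real symmetric matrix and $\xi$ a vector of independent uniform signs. We show that $\Pr(\xi^TB\xi\le \operatorname{Tr}B)>\frac18+\frac1{7200}$, where the best published dimension-free bound known to us is about $0.035$. For non-diagonal $B$ the strict inequality $\xi^TB\xi<\operatorname{Tr}B$ has probability at least $\frac18$, and this is sharp. The strict and the non-strict problems therefore have different optimal constants. We also show that the non-strict constant is at most $\frac{47}{256}$. The lower bound reduces the error bound in the Approximate S-Lemma.

*Keywords:* Robust optimization; S-Lemma; Rademacher chaos

## 1. Introduction

This note establishes the following theorem.

**Theorem 1.** *Let $B$ be a real symmetric $n\times n$ matrix, and let $\xi\in\mathbb R^n$ have independent coordinates, each equal to $1$ or $-1$ with probability $1/2$. Then*
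$$\Pr(\xi^TB\xi\le\operatorname{Tr}B)>\frac18+\frac1{7200}.\tag{1}$$
*If $B$ is not diagonal, then also*
$$\Pr(\xi^TB\xi<\operatorname{Tr}B)\ge\frac18.\tag{2}$$
*Equality in (2) is attained for every $n\ge4$, and only by matrices whose non-zero off-diagonal entries lie in one $4\times4$ principal submatrix.*

Ben-Tal, Nemirovski and Roos [1] proved the lower bound $1/(8n^2)$ for the probability in (1) and conjectured the bound $1/4$. Derinkuyu, Pınar and Camcı [2] obtained $2^{-\lceil\log_2n\rceil}$, which (1) improves for all $n\ge5$. The first dimension-free bound was $1/87$, due to He et al. [4]. Veraar [8] raised it to $(2\sqrt3-3)/15\approx0.031$, and noted that a sharp Khinchin inequality for quadratic forms would give about $0.067$. Dvořák and Klein [3, Theorem 1.4] reached $(1-\sqrt{1-e^{-2}})/2\approx0.035$. Their statement concerns norms of signed sums of vectors, and it covers every $B$ after a multiple of the identity is added.

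More is known when $B=-vv^T$. In that case Oleszkiewicz [6] proved (2) with $1/10$. Dvořák and Klein [3] gave computer-aided proofs of (2) itself and of the bound $3/16$ for the probability in (1).

In the Approximate S-Lemma of [1], with positive semidefinite constraint matrices $R_1,\dots,R_K$, Theorem 1 yields the error bound
$$\rho=\Big(2\log\Big(16\sum_{k=1}^K\operatorname{rank}R_k\Big)\Big)^{1/2}.\tag{3}$$
The factor $16$ replaces $16n^2$ in [1], $4n$ in [2], and the factor $174$ that results from [4].

## 2. Proof of the main result

We study the positive part of $\operatorname{Tr}B-\xi^TB\xi$ one coordinate at a time. This gives (2), and it shows that near equality forces a strong bias in the product of some four coordinates. We then show that the event in (1) cannot be so biased. Five lemmas precede the proof of the theorem.

Three ideas come from earlier work. The use of the cube Laplacian together with evenness goes back to Latała and Oleszkiewicz [5]. Estimating second-order Fourier coefficients through discrete derivatives goes back to Talagrand [7]. The sign change in Lemma 6 is that of [2, Lemma 4].

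For $x\in\{-1,1\}^n$ put
$$f(x)=\operatorname{Tr}B-x^TBx=-2\sum_{i<j}B_{ij}x_ix_j.$$
We call any function of this form a *chaos*. Adding unused variables if necessary, we take $n\ge5$. Expectations and probabilities refer to the uniform measure on the cube.

Let $x^i$ be $x$ with its $i$th sign reversed, and define
$$Lh(x)=\frac12\sum_{i=1}^n\big(h(x)-h(x^i)\big).$$
The operator $L$ is self-adjoint, and $\chi_J=\prod_{j\in J}x_j$ is an eigenfunction with eigenvalue $|J|$. In particular $Lf=2f$.

If $f=0$ there is nothing to prove. Otherwise let $g=f_+/\mathbb Ef_+$, where $f_+=\max(f,0)$. Then
$$g\ge0,\qquad \mathbb Eg=1,\qquad g(-x)=g(x),\qquad Lg\le2g.\tag{4}$$
For the last property, note that $Lf_+\le Lf=2f_+$ where $f>0$, and that $Lf_+\le0$ elsewhere.

Write $p=\Pr(g>0)$ and $V=\mathbb Eg^2$, so that $pV\ge1$ by the Cauchy–Schwarz inequality. With $d_i(x)=\frac12|g(x)-g(x^i)|$ and $A_{ij}=\mathbb E[g\,x_ix_j]$, define
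$$D_i=\mathbb Ed_i,\qquad e_i=\mathbb Ed_i^2,\qquad z_i=\mathbb E\big[g(x)\mathbf 1_{\{g(x^i)=0\}}\big],\qquad I_i=\sum_{j\ne i}A_{ij}^2.$$

**Lemma 2.** *We have $\sum_ie_i\le2V$, $\ \sum_iz_i\le4$ and $\sum_iI_i\ge2V-4$.*

**Proof.** Let $W_k=\sum_{|J|=k}(\mathbb Eg\chi_J)^2$. By (4),
$$\sum_ie_i=\sum_kkW_k=\mathbb E[gLg]\le2V.$$
Since $W_0=1$ and $W_k=0$ for odd $k$,
$$\sum_i(e_i+I_i)=\sum_kkW_k+2W_2\ge4(V-1).$$
These two inequalities give the first and third claims. Finally $\mathbb ELg=0$, so
$$\frac12\sum_iz_i=-\mathbb E[\mathbf 1_{\{g=0\}}Lg]=\mathbb E[\mathbf 1_{\{g>0\}}Lg]\le2.\qquad\square$$

In the next two lemmas the index $i$ is fixed, and we omit it from $d_i,D_i,e_i,z_i,I_i$.

**Lemma 3.** *We have*
$$1.01\,I\le2D^2+\tfrac38e\tag{5}$$
*and*
$$I\le\tfrac32D(1+D).\tag{6}$$

**Proof.** We may assume $I>0$. Put $v_j=A_{ij}/\sqrt I$ and $X=x_i\sum_{j\ne i}v_jx_j$. Then $\sum_{j\neq i} v_j^2=1$, $\ \mathbb EgX=\sqrt I$ and $X(x^i)=-X(x)$.

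Write $g=m+u$, where $m(x)=\min(g(x),g(x^i))$. Both parts are non-negative, $m(x^i)=m(x)$, and $u(x)+u(x^i)=2d(x)$. Hence
$$\mathbb Eu=D,\qquad\mathbb Em=1-D,\qquad \mathbb EuX=\sqrt I.\tag{7}$$
In particular $0<D\le1$ and $\sqrt I\le\mathbb E[d|X|]$.

Since $\mathbb EX^2=1$ and $\mathbb EX^4\le3$, two applications of the Cauchy–Schwarz inequality give
$$I\le D\,\mathbb E[dX^2]=D^2+D\,\mathbb E[(d-D)(X^2-1)]\le D^2+D\sqrt{2(e-D^2)}.$$
By the arithmetic–geometric mean inequality,
$$1.01\,I\le1.01D^2+\tfrac43(1.01)^2D^2+\tfrac38(e-D^2),$$
which implies (5).

To prove (6), set $a=\sqrt{(1+D)/(6D)}>\frac12$ and
$$\varphi(\tau)=(\tau-a)_+^2+(-\tau-9a)_+^2,\qquad\Psi=(2-L)[\varphi(X)].$$
By (4), $\mathbb Eg\Psi=\mathbb E[\varphi(X)(2-L)g]\ge0$. We claim that at every point
$$\Psi(x)\le2+6a^2-4aX(x),\qquad\Psi(x)+\Psi(x^i)\le2.\tag{8}$$

For $j\ne i$ we have $X(x^j)=X(x)-2v_jx_ix_j$. Thus every function $\psi$ with a $2$-Lipschitz derivative satisfies
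$$\frac12\sum_{j\ne i}\big(\psi(X(x^j))-\psi(X(x))\big)\le2-X\psi'(X).\tag{9}$$
Taking $\psi=\varphi$ gives
$$\Psi\le2+\tfrac32\varphi(X)+\tfrac12\varphi(-X)-X\varphi'(X)=2+a^2H(X/a),$$
where
$$H(\tau)=\begin{cases}6-4\tau-\frac12(\tau-3)^2+\frac12(\tau-9)_+^2,&\tau\ge1,\\ 0,&|\tau|\le1,\\ \frac12(|\tau|-1)^2,&-9\le\tau\le-1,\\ 122-10|\tau|,&\tau\le-9.\end{cases}$$
In each range $H(\tau)\le6-4\tau$. This is the first part of (8).

For the second part let $\psi_r(\tau)=(|\tau|-r)_+^2$. Since $L$ commutes with the map $x\mapsto x^i$,
$$\Psi(x)+\Psi(x^i)=(2-L)[\psi_a(X)]+(2-L)[\psi_{9a}(X)].$$
The function $\psi_r(X)$ does not depend on $x_i$, so (9) gives
$$(2-L)[\psi_r(X)]\le2-2r(|X|-r)_+.$$
Each of the two terms is therefore at most $2$. If $|X|\le9a-2$, the second term is zero, because $\psi_{9a}(X)$ vanishes at $x$ and at all its neighbours. Otherwise $2a(|X|-a)>2a(8a-2)>2$, and the first term is negative. This proves (8).

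From (7) and (8) we obtain
$$0\le\mathbb Em\Psi+\mathbb Eu\Psi\le(1-D)+(2+6a^2)D-4a\sqrt I=2(1+D)-4a\sqrt I,$$
which is (6). $\square$

The next lemma brings in the size of the support of $g$.

**Lemma 4.** *Let $s=8p$. Put $\theta=1.01$ if $z\le4/5$, and $\theta=1$ otherwise. Then*
$$\theta I+z\le\tfrac58\max(s,1)\,e+\tfrac3{16}sVz.\tag{10}$$

**Proof.** For $k=1,2$ let $\Omega_k$ be the set where exactly $k$ of the numbers $g(x),g(x^i)$ are positive. Put $b=\Pr(\Omega_1)/(2p)$ and $\eta=\Pr(\Omega_2)/p$, so that $b+\eta=1$.

Let $\bar g(x)=\frac12(g(x)+g(x^i))$. On $\Omega_1$ we have $\bar g=d$, and $\mathbb E[d\mathbf 1_{\Omega_1}]=z$. Set
$$y=\mathbb E[d\mathbf 1_{\Omega_2}]=D-z,\qquad t=\mathbb E[\bar g\mathbf 1_{\Omega_2}]=1-z.$$
Since $V=\mathbb E(\bar g^2+d^2)$, the Cauchy–Schwarz inequality on $\Omega_1$ and $\Omega_2$ gives
$$se\ge\frac{4z^2}b+\frac{8y^2}\eta,\qquad sV\ge\frac{8z^2}b+\frac{8(t^2+y^2)}\eta.$$
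A fraction with zero denominator has zero numerator here and is read as $0$. It follows that for every $\kappa\ge0$,
$$s\big(\kappa e+\tfrac3{16}Vz\big)\ge\frac\alpha b+\frac\beta\eta\ge\big(\sqrt\alpha+\sqrt\beta\big)^2,\tag{11}$$
where
$$\alpha=(4\kappa+1.5z)z^2,\qquad\beta=(8\kappa+1.5z)y^2+1.5zt^2.$$
We distinguish two cases. All decimals in the formulas below are exact.

*Case 1: $z\le2/3$.* Take $\kappa=\frac14+\frac9{16}z\le\frac58$. Multiply (6) by $1.01$ and average the result with (5), using the weights $1.5z$ and $1-1.5z$ respectively. As $0.0225D(1+D)\le0.05D$, this gives
$$1.01I+z\le\big(\tfrac58-\kappa\big)e+M,\qquad M=z+2.3zD+(2-0.75z)D^2.$$
By (11) it is enough to prove $M-\alpha-\beta\le2\sqrt{\alpha\beta}$. Substituting $D=z+y$, we find
$$M-\alpha-\beta=z\big[-0.5+6.3z-6z^2+(6.3-1.5z)y-6.75y^2\big].$$
Since $2+7.5z=\frac{25}3z+(2-\frac56z)$, the Cauchy–Schwarz inequality gives
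$$2\sqrt{\alpha\beta}=z\sqrt{2+7.5z}\,\sqrt{3zt^2+(4+12z)y^2}\ge z\big(5zt+k(z)y\big),$$
where $k(z)=\sqrt{(2-\frac56z)(4+12z)}$. It remains to show that
$$j(z)y-6.75y^2\le0.5-1.3z+z^2,\qquad\text{where } j(z)=6.3-1.5z-k(z).\tag{12}$$

The function $j$ is convex, with $j(0)\le3.5$, $\ j(\frac13)\le2.1$ and $j(\frac23)\le1.14$. Hence $j\le\ell$, where $\ell(z)=3.5-4.2z$ on $[0,\frac13]$ and $\ell(z)=3.06-2.88z$ on $[\frac13,\frac23]$. As $y\ge0$, the left side of (12) is at most $\ell(z)^2/27$. On the two intervals, $27(0.5-1.3z+z^2)-\ell(z)^2$ equals
$$1.25-5.7z+9.36z^2\qquad\text{and}\qquad4.1364-17.4744z+18.7056z^2$$
respectively. Both quadratics have negative discriminant, so (12) holds.

*Case 2: $z>2/3$.* Take $\kappa=\frac58$ and put $c=1.5\,\theta\le1.515$. By (6) and (11) it is enough to prove
$$\big(\sqrt\alpha+\sqrt\beta\big)^2\ge z+cD(1+D).$$
We have $\beta\ge6y^2+1.5zt^2$ and $c/6+1.12/1.5\le1$. The Cauchy–Schwarz inequality therefore gives $\sqrt\beta\ge\sqrt c\,y+t\sqrt{1.12z}$.

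Let $N=\sqrt\alpha+t\sqrt{1.12z}$. Expanding the square,
$$N^2=z+1.5z(1+z)+zt\,h(z),$$
where
$$h(z)=2\sqrt{1.12z(2.5+1.5z)}+1.12(1-z)-2.5-1.5z.$$
The function $h$ is concave, with $h(\frac23)>0.1$ and $h(1)>0.23$. Thus $h(z)\ge0.23-0.4t>0$. If $z\le\frac45$, then $\frac15\le t\le\frac13$, and so $t\,h(z)\ge0.03\ge0.015(1+z)$. For either value of $\theta$ we conclude that
$$N^2\ge z+cz(1+z)\ge c\big(z+\tfrac12\big)^2,$$
the last step because $z\ge c/4$. Finally,
$$\big(\sqrt\alpha+\sqrt\beta\big)^2\ge\big(N+\sqrt c\,y\big)^2\ge z+cz(1+z)+c(2z+1)y+cy^2=z+cD(1+D).\qquad\square$$

We now sum over the coordinates.

**Lemma 5.** *We have $p\ge1/8$. Moreover, there is a set $J$ of four indices such that $\gamma=|\mathbb Eg\chi_J|$ satisfies*
$$V-5-3\gamma^2\le200(8p-1)V.\tag{13}$$

**Proof.** Let $J$ consist of the indices of the four largest $z_i$, and put $T=\sum_{i\notin J}I_i$. Since $\sum_iz_i\le4$, we have $z_i\le4/5$ for $i\notin J$. Also $\frac3{16}sV-1>0$, because $sV\ge8$. Summing (10) and using Lemma 2, we get
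$$2V-4+\frac T{100}\le\sum_iI_i+\frac T{100}\le\tfrac54\max(s,1)V+\tfrac34sV-4.$$
This is impossible if $s<1$. Hence $p\ge1/8$ and
$$T\le200(s-1)V.\tag{14}$$

Split $J$ into two pairs $\{i,j\}$ and $\{k,l\}$. Any signs $\sigma,\sigma'$ satisfy $\sigma+\sigma'\le1+\sigma\sigma'$. Applying this to $\pm x_ix_j$ and $\pm x_kx_l$ and integrating against $g$ gives $|A_{ij}|+|A_{kl}|\le1+\gamma$. Both terms are at most $1$, so $A_{ij}^2+A_{kl}^2\le1+\gamma^2$. There are three such splittings, and therefore
$$2V-4\le\sum_iI_i\le6(1+\gamma^2)+2T.$$
Together with (14) this gives (13). $\square$

Lemma 5 shows that every chaos, including the zero one, is non-negative with probability at least $1/8$. The last lemma uses this fact. Its analogue for the event $\{f>0\}$ is false, and this is what separates (1) from (2).

**Lemma 6.** *For every set $J$ of four indices and each $\sigma\in\{-1,1\}$,*
$$\Pr(f\ge0,\ \chi_J=\sigma)\ge\frac1{32}.$$

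**Proof.** Say $J=\{1,2,3,4\}$, and let $Q$ reverse the signs of these four coordinates. Put $f_0(x)=\frac12(f(x)+f(Qx))$. If $f_0(x)\ge0$, then $f(x)\ge0$ or $f(Qx)\ge0$. Since $Q$ preserves both the measure and $\chi_J$,
$$2\Pr(f\ge0,\ \chi_J=\sigma)\ge\Pr(f_0\ge0,\ \chi_J=\sigma)=\tfrac12\Pr(f_0\ge0\mid\chi_J=\sigma).$$
No monomial of $f_0$ has exactly one index in $J$. Given $\chi_J=\sigma$, the coordinates other than $x_4$ are independent uniform signs, and
$$x_1x_4=\sigma x_2x_3,\qquad x_2x_4=\sigma x_1x_3,\qquad x_3x_4=\sigma x_1x_2.$$
Thus $f_0$ becomes a chaos in those coordinates, and the conditional probability is at least $1/8$. $\square$

**Proof of Theorem 1.** Inequality (2) is the first assertion of Lemma 5. Equality holds for $f=(x_1+x_2)(x_3+x_4)$.

Conversely, suppose that $p=1/8$. Then $V\ge8$, and (13) forces $\gamma=1$. Hence $f\le0$ on one of the two sets $\{\chi_J=\sigma\}$. The mean of $f$ on that set is zero, so $f$ vanishes there. This means that $f=-\sigma\chi_Jf$. Both sides can be of degree two only if every monomial of $f$ has both its indices in $J$, as claimed.

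We prove (1) by contradiction. Let $\varepsilon=1/7200$ and suppose that $\Pr(f\ge0)\le\frac18+\varepsilon$. Then $f\ne0$ and $8p-1\le8\varepsilon$. With $J$ and $\gamma$ from Lemma 5, we obtain
$$\tfrac79V\le5+3\gamma^2.\tag{15}$$

After changing the sign of one variable if necessary, we have $\mathbb Eg\chi_J=\gamma$. Let $S_\pm=\{f\ge0,\ \chi_J=\pm1\}$, so that $\mathbb E[g\mathbf 1_{S_\pm}]=(1\pm\gamma)/2$. Put
$$w=\big(\gamma-\tfrac12\big)_+,\qquad a_+=8+\tfrac{16}3w,\qquad a_-=8-16w.$$
Then $0\le a_-\le a_+\le\frac{32}3$, and, whether or not $w=0$,
$$a_+(1+\gamma)+a_-(1-\gamma)=\tfrac1{16}\big(3a_+^2+a_-^2\big).$$
Lemma 6 gives $\Pr(S_-)\ge\frac1{32}$, while $\Pr(S_+)+\Pr(S_-)\le\frac18+\varepsilon$. Consequently
$$a_+^2\Pr(S_+)+a_-^2\Pr(S_-)\le\tfrac1{32}\big(3a_+^2+a_-^2\big)+\varepsilon a_+^2.$$
Integrating $g^2\ge2a_\pm g-a_\pm^2$ over $S_\pm$ now yields
$$V\ge\tfrac1{32}\big(3a_+^2+a_-^2\big)-\varepsilon a_+^2=8+\tfrac{32}3w^2-\varepsilon a_+^2\ge7.98+\tfrac{32}3w^2.$$
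Since $\gamma\le\frac12+w$,
$$\tfrac79V-5-3\gamma^2\ge0.45-3w+5.29w^2>0,$$
because this quadratic has negative discriminant. This contradicts (15) and completes the proof. $\square$

The bound (3) follows as in [1, 2]. The argument for the Approximate S-Lemma requires only that $2e^{-\rho^2/2}\sum_k\operatorname{rank}R_k$ be smaller than the probability in (1); see [1, Eq. (A.38)]. For $\rho$ as in (3), this quantity equals $1/8$.

We have not determined the best constant in (1). The term $1/7200$ is numerically small and has not been optimized. Its role is to show that the best constant exceeds the sharp constant in (2).

In the other direction, Yuan [9] disproved the conjectured value $1/4$ by an example with probability $7/32$. As we recall it, an example with probability $3/16$ appears in [3, Section 7]. Neither value is optimal. For $n=9$ let
$$U_1=x_1+x_2+x_3+x_4,\qquad U_2=x_1+x_2+x_3-x_4,$$
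$$U_3=x_5+x_6+x_7+x_8+x_9,\qquad U_4=x_5+x_6+x_7+x_8-4x_9,$$
and consider the chaos
$$f=100(U_1^2-4)+5(U_2^2-4)+4(5-U_3^2)+10U_2U_4.$$

If $|U_1|\ne2$, then $|U_2|=2$ and the first term decides the sign of $f$. This case contributes $1/8$ to $\Pr(f\ge0)$. If $|U_1|=2$ and $U_2=0$, then $f\le-4$.

The remaining case is $|U_2|=4$. It has probability $1/8$, and there $f=80-4U_3^2+10U_2U_4$. This equals $-20$ when $x_5=\dots=x_9$. Otherwise $|U_4|\ge2$ and $U_3^2\in\{1,9\}$, so $f$ has the sign of $U_2U_4$. Altogether
$$\Pr(f\ge0)=\frac18+\frac18\cdot\frac{15}{32}=\frac{47}{256}<\frac3{16}.$$
The infimum of the probability in (1), over all $n$ and $B$, therefore lies between $\frac18+\frac1{7200}$ and $\frac{47}{256}$.
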